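# Provably Hard Inference of Latent Features from Networks

Claude

*Autonomous unpublished manuscript*

## With the Number of Features Part of the Input, the Factor 1/2 Is Optimal Unless NP ⊆ BPP

## ABSTRACT

Label each vertex of a graph with a subset of $k$ features. A pair of vertices is *explained* if it is an edge exactly when the two labels intersect. One of the two constant labelings always explains half of the pairs. Tsourakakis (WWW 2015) observed that constant labelings give a constant factor approximation, and asked for an approximation scheme.

We prove that when $k$ is part of the input, the factor $1/2$ cannot be improved unless NP ⊆ BPP. For all constants $\epsilon>0$ and $C\ge1$, it is NP-hard under randomized reductions to distinguish graphs in which $k$ features explain a $1-\epsilon$ fraction of the pairs from graphs in which $Ck$ features explain at most a $1/2+\epsilon$ fraction. The same threshold holds for Tsourakakis's reweighted objective for sparse graphs, and for maximizing agreements in Boolean matrix factorization.

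## Categories and Subject Descriptors

G.2.2 [**Graph Theory**]: Graph Algorithms; F.2 [**Analysis of Algorithms and Problem Complexity**]

## General Terms

Theory

## Keywords

Latent features; Overlapping clustering; Boolean rank; Hardness of approximation

## 1. INTRODUCTION

Latent feature models account for the links of a network through hidden interests that its agents share. Consider a cycle on four vertices. A perfect explanation needs four features, one per edge. Yet giving every vertex the same feature already explains four of the six pairs, and it reveals nothing about the network.

Tsourakakis [23] derives the number of explained pairs from a likelihood function and optimizes it with a Metropolis chain. His Lemma 3 notes that uninformative labelings achieve a constant factor, and he then raises the question of a polynomial time approximation scheme. For fixed $k$, standard sampling for dense instances provides one [12]. One also exists for non-overlapping clusters, however many there are [4]. We study the remaining case:

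*If $k$ features explain almost all of a graph, and $k$ is part of the input, can we efficiently find a labeling that is noticeably better than a constant one?*

Our contributions are as follows. The hardness statements assume NP ⊄ BPP and that $k$ is part of the input.

**A tight threshold.** No polynomial time algorithm achieves a factor $1/2+\epsilon$. This remains true if the optimum explains a $1-\epsilon$ fraction of the pairs and the algorithm may use $Ck$ features, for any constant $C$.

**Reweighting.** The threshold for the rule-of-thumb objective of [23] is also exactly $1/2$.

**Precision and recall.** Suppose some labeling has precision and recall $1-\epsilon$ with respect to the edge set. It is still hard to find one with precision and recall $\epsilon$.

**Technique.** We reduce from 2-to-1 games, assuming no expansion of their constraint graphs. Our instance is a set-intersection matrix. A good assignment of the game lets many set elements share one feature, at the price of a small fraction of the entries. The difficulty is that an arbitrary labeling may give up almost half of the entries and pile many inaccurate features on them. We show that any labeling correlated with the matrix nevertheless assigns private features to many elements. An entropy argument then shows that these features can be shared only in the ways the game allows.

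The unexplained pairs in our instances are placed adversarially. We make no claim about graphs with a perfect score or about random noise.

## 2. THEORETICAL PRELIMINARIES

DEFINITION 1 (2-TO-1 GAME). *A game is a bipartite multigraph with a left alphabet $\Sigma$, a right alphabet $\Sigma'$, and a two-to-one map $\pi_f$ from $\Sigma$ onto $\Sigma'$ for each edge $f$. An assignment satisfies $f$ if $\pi_f$ maps the left label to the right label. The value is the largest fraction of edges that can be satisfied.*

THEOREM 1 ([9, 15]). *For every $\eta>0$ there are alphabets for which it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$.*

The next statement follows by rescaling Theorem 1.3 of [7].

THEOREM 2 ([7]). *Let $F$ be a monotone submodular function of independent bits, with values in $[0,1]$ and marginal values at most $\beta$. For $0<\tau\le1$, $\Pr[|F-\mathbb EF|>\tau]\le2\exp(-\tau^2/3\beta)$.*

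Logarithms are natural. We use Pinsker's inequality and its consequence $\mathbb E_P|\ln(P/P')|\le \mathrm{KL}+\sqrt{2\,\mathrm{KL}}$, where $\mathrm{KL}=\mathrm{KL}(P\|P')$. The variational formula for divergence gives, for every event $E$ and $q\ge1$,
$$P(E)\ln q\le \mathrm{KL}(P\|P')+qP'(E).\tag{1}$$

We identify a feature $B$ with the event that a random point has it.

LEMMA 1 (CELLS). *Let the points of $\Xi\times[Q]^I$ be labeled by subsets of $[k]$. Suppose they are divided into $P$ parts, each with constant $\Xi$-coordinate. Fix $\delta,\rho\in(0,1/4)$ and finitely many pairs $(\theta_j,m_j)$ with $\theta_j\ge0$ and $m_j\ge1$. Then all but a $\delta$ fraction of the points can be partitioned into cells, each inside a part, whose uniform measures $\nu$ satisfy the following.*

*(i) If $\nu(\Lambda)\ge\delta$, then at most $2m_j$ features have both $\nu(B\cap\Lambda)\le\theta_j$ and $\nu(B)>2\theta_jk/(\delta m_j)$.*

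*(ii) At most $\frac2\rho\big(\ln\frac P\delta+\ln\frac2\delta\sum_j\frac k{m_j}\big)$ coordinates are fixed. Every set $J$ of the other, free, coordinates takes each value with probability at most $((1+\rho)/Q)^{|J|}$.*

PROOF. While more than a $\delta$ fraction is uncovered, some part has at least $\delta Q^{|I|}/P$ uncovered points. Start with these points and with empty sets $S_j$. Apply two moves as long as possible, with $\nu$ uniform on the current set.

- Suppose $\nu(\Lambda)\ge\delta$, and a set $F$ of at least $m_j$ features outside $S_j$ all satisfy $\nu(B\cap\Lambda)\le\theta_j$. Add $F$ to $S_j$, and keep the points of $\Lambda$ with at most $2\theta_j|F|/\delta$ features in $F$. By Markov's inequality at least a $\delta/2$ fraction remains. This move occurs at most $k/m_j$ times.
- If a value of some $J$ is too likely for (ii), keep the points with that value and fix $J$.

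With $f$ fixed coordinates, the final set has size at most $Q^{|I|-f}$ and at least $(\delta/P)(\delta/2)^{\sum k/m_j}(1+\rho)^fQ^{|I|-f}$. This gives (ii).

Each remaining point has at most $2\theta_jk/\delta$ features in $S_j$. So at most $m_j$ features counted in (i) lie in $S_j$. Fewer than $m_j$ lie outside it, since no move applies. Declare the final set a cell and repeat. □

Consider the events $e$ of the form "a given free coordinate takes a given value". If $\nu(E)\le\beta^2/8$ and $\beta Q\ge4$, then
$$\#\{e:\nu(E\cap e)\ge\beta/Q\}\le 2Q\nu(E)/\beta.\tag{2}$$
Otherwise take $M=\lfloor2Q\nu(E)/\beta\rfloor+1\le\beta Q/2$ such events. By (ii), $\nu(E)\ge M\beta/Q-M^2/Q^2>\nu(E)$, a contradiction.

LEMMA 2 (SKETCHES). *For all $\gamma,\delta\in(0,1)$ there is a constant $C_0$ with the following property. Let $\nu_1,\dots,\nu_M$ be measures of total mass at most 1 on subsets of $[k]$. Suppose every feature has mass at most $1/(C_0\ln 2M)$ under each of them. Then every $w\subseteq[k]$ has a sketch that determines all the numbers $\nu_j\{S:S\cap w=\emptyset\}$ to within $\delta$. The sketch consists of at most $\gamma|w|$ features with tags from $[C_0]$.*

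PROOF. The sequences $m\mapsto(1-\theta)^m$, for $0<\theta\le\gamma/2$, span a dense subspace of the sequences tending to zero. Indeed, a summable sequence annihilating them defines a power series that vanishes on an interval. So a finite combination $\sum_rc_r(1-\theta_r)^m$ is within $\delta/2$ of $1[m=0]$ for all $m\ge0$.

Give the elements of $w$ independent uniform marks in $[0,1]$, and let $w_r$ contain those with mark at most $\theta_r$. Then $\sum_rc_r\,\nu_j\{S:S\cap w_r=\emptyset\}$ has bias at most $\delta/2$ as an estimate of the $j$-th number. The function $w_r\mapsto\nu_j\{S:S\cap w_r\ne\emptyset\}$ is monotone submodular. For large $C_0$, Theorem 2 shows that with probability $3/4$ all estimates are within $\delta/2$ of their means. With probability at least $1/2$, the largest $w_r$ has at most $\gamma|w|$ elements. The sketch records the nested sets $w_r$ for an outcome with both properties. □

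## 3. PROPOSED REDUCTION

**Objectives.** Let $G$ have $N$ vertices, and let $\omega$ assign a set of features to each. For a uniformly random pair, let $A$ indicate an edge and let $X$ indicate that the labels intersect. After division by $\binom N2$, Objective 1 of [23] is $\Pr[A=X]$. Objective 2 with the rule-of-thumb weight is $\Pr[X=1\mid A=1]+\Pr[A=X=0]$. Precision is $\Pr[A=1\mid X=1]$ and recall is $\Pr[X=1\mid A=1]$.

THEOREM 3. *Fix rationals $p\in(0,1/2]$, $\epsilon>0$ and $C\ge1$. There is a randomized polynomial time reduction from 3SAT to pairs $(G,k)$ with $k\le N^\epsilon$. With probability at least $2/3$, the graph has edge density $p\pm\epsilon$ and the following hold.*

- *If the formula is satisfiable, some labeling with $k$ features has $\Pr[A=X]\ge1-\epsilon$.*
- *Otherwise, every labeling with at most $Ck$ features has $\mathrm{Cov}(A,X)\le\epsilon$.*

*The same holds for square 0/1 matrices with labeled rows and columns, that is, for approximation by matrices of Boolean rank $k$ and $Ck$.*

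COROLLARY 1. *A constant labeling approximates each objective within $1/2$. Unless NP ⊆ BPP, no randomized polynomial time algorithm on input $(G,k)$ approximates either within $1/2+\epsilon$, even using $Ck$ features. Nor can one reach precision and recall $\epsilon$ whenever $k$ features suffice for precision and recall $1-\epsilon$.*

PROOF. The all-zero and all-one labelings have Objective 1 values summing to 1. The all-one labeling has Objective 2 value 1, and no labeling exceeds 2.

Apply Theorem 3 with error $\epsilon'\ll p$, and put $a=\mathbb EA$ and $x=\mathbb EX$. In the unsatisfiable case $\mathbb E[AX]\le ax+\epsilon'$.

For $p=1/2$, Objective 1 is then at most $1/2+3\epsilon'$. For small $p$, Objective 2 is at most $1+2\epsilon'/a$, against at least $2-a-2\epsilon'/a$ in the satisfiable case. Finally, recall $\epsilon$ forces $x\ge\epsilon-\epsilon'/a$. The precision is then at most $a/x<\epsilon$, provided $p\ll\epsilon^2$ and $\epsilon'\ll p\epsilon$. In the satisfiable case both measures are $1-O(\epsilon'/a)$. So evaluating the algorithm's output decides satisfiability. □

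**Sites and atoms.** The construction has integer constants $b,g,t\ge2$. Start with a game with edge multiset $E$, made as large as needed by duplicating edges. Create $|E|\deg(u)$ copies of each right vertex $u$. These copies are the *types*. They form a set $V$ of size $n=|E|^2$.

A *gadget* is a grid $[g]^\Sigma$, which has $\Gamma=g^{|\Sigma|}$ points. Its *center* is the left endpoint of a random edge. Each point $s$ independently receives a random edge $f(s)$ at the center, and a random copy $v(s)$ of that edge's right endpoint. Thus $v(s)$ is uniform on $V$. Given the center, it takes each value with probability at most $n^{-1/2}$.

Draw $\lfloor(1-t^{-1/3})nt/\Gamma\rfloor$ independent gadgets. Delete those that repeat a type, share two types with another gadget, or contain a type used more than $t$ times. The remaining points are the *real sites*. Add *dummy sites* until each type has exactly $t$ sites.

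An *atom* is a pair $(v,\tau)\in V\times\Sigma'$, and $v$ is its *owner*. Write $a(s,\sigma)=(v(s),\pi_{f(s)}(\sigma))$. A real site $s$ *reads* the atoms
$$D(s)=\{a(s',\sigma):\sigma\in\Sigma,\ s'\ne s\text{ lies on the line through }s\text{ in direction }\sigma\}.$$
There are $H=(g-1)|\Sigma|$ of them. Dummy sites read nothing.

The *degree* of an atom is the number of sites reading it. It equals $2(g-1)$ times the number of real sites of its owner, so it is at most $2gt$. Two distinct atoms are read together by at most $\Gamma$ sites.

An *$\ell$-listing* is a bipartite graph of maximum degree at most $\ell$ between types and atoms. A type *lists* its neighbors. Write $s\to s'$ if $v(s')$ lists an atom of $D(s)$. A site $s$ is *paired* if $s\to s'\to s$ for some $s'$, possibly $s$ itself.

LEMMA 3. *Fix $g$, $\ell$, $\zeta>0$ and the alphabets. Take $t$ large, and then $n$ large. With probability at least $0.9$, both of the following hold.*

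- *At most a $t^{-1/4}$ fraction of the sites are dummy.*
- *If the game has value at most $\zeta/(8g\ell^2)$, then no $\ell$-listing pairs more than $\zeta nt$ sites.*

PROOF. A gadget is deleted for one of the first two reasons with probability $O(n^{-1/2})$. The number of uses of a type has mean at most $t-t^{2/3}$ and variance at most $\Gamma t$. So the third reason has probability $O(\Gamma^2t^{-1/3})$. Markov's inequality gives the first claim.

Fix a listing. There are three kinds of pairings $s\to s'\to s$.

Case I: the sites lie in different gadgets. The gadget of $s$ contains the owner $u'$ of an atom listed by $v(s')$. The gadget of $s'$ contains the owner $u$ of an atom listed by $v(s)$. The pairs $(v(s),u')$ and $(v(s'),u)$ determine each other up to $\ell^2|\Sigma'|$ choices.

Case II: the sites lie in one gadget, and one of the two atoms is not owned by the type listing it. The gadget then contains one of at most $\ell n$ specified pairs of types.

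Expose the gadgets in order. Call a gadget *accidental* if two of its points carry a pair from Case II, or a pair related to an earlier gadget as in Case I. There are $O(n)$ such pairs, so this has conditional probability $O(n^{-1/2})$. Hence more than $10\ell n$ gadgets are accidental with probability at most $2^{nt}O(n^{-1/2})^{10\ell n}$. This survives a union bound over the at most $(n|\Sigma'|+1)^{\ell n}$ listings.

A pair of types lies in at most one remaining gadget. So each accidental gadget accounts for at most $\Gamma+\Gamma^2\ell^2|\Sigma'|$ paired sites. The total is at most $\zeta nt/2$ for large $t$.

Case III: the sites are distinct points of a line in direction $\sigma$, with $v(s)$ listing $a(s,\sigma)$ and $v(s')$ listing $a(s',\sigma)$. Let $p_w(\sigma)$ be the probability that $v(s)$ lists $a(s,\sigma)$, given the center $w$. Then $\sum_\sigma p_w(\sigma)\le2\ell$.

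Assign each $w$ a maximizing $\sigma$. For each right vertex, choose a random copy and assign the label of a random atom that this copy owns and lists, if there is one. This shows that $\mathbb E_w\max_\sigma p_w(\sigma)$ is at most $\ell$ times the value. A point therefore falls under Case III with probability at most $g\,\mathbb E_w\sum_\sigma p_w(\sigma)^2\le\zeta/4$.

By Hoeffding's inequality, more than $\zeta nt/2$ points do so with probability $\exp(-\Omega(\zeta^2nt/\Gamma))$. This event depends only on which types list their own atoms, which leaves $2^{n|\Sigma'|}$ choices. A union bound applies for large $t$. □

**The matrix.** Put $Q=n^{1000}$ and $R=\lfloor-Q\ln(1-p)\rfloor$. A *demand* is a pair $d=(s,z)$ with $s$ a site and $z\in[b]^{D(s)}$. An *item* is a triple consisting of a demand, a *slot* in $[R]$ and a *symbol* in $[Q]$. Demands and items inherit the type of their site.

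- A row $x$ has a type $v$. It chooses a symbol $x_{d,i}$ for every demand $d$ of type $v$ and every slot $i$. It *holds* the items $(d,i,x_{d,i})$.
- A column $y$ has a *context*: a value $c_a\in[b]$ for each atom, and a site $s_v$ of each type $v$. The demands $d_v=(s_v,c_{D(s_v)})$ are *active*. The column also chooses symbols $y_{v,i}$, and holds the items $(d_v,i,y_{v,i})$.

Random rows and columns make all these choices uniformly. The entry $A(x,y)$ is 1 if $x$ and $y$ hold a common item. This has probability $1-(1-1/Q)^R=p+o(1)$.

Let $k_0=\lfloor nt/g\rfloor b^{H+1}RQ$. This is about a $b/g$ fraction of the number of items.

LEMMA 4 (COMPLETENESS). *Fix an assignment of the game. Call a site satisfied if it is real and its edge is satisfied. If all but a $\beta$ fraction of the sites are satisfied, then some labeling with $k_0$ features errs on at most a $\beta+1/b$ fraction of the entries.*

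PROOF. In each gadget, use the lines whose direction $\sigma$ is the label of the center. An item with demand $(s,z)$, where $s$ is satisfied, receives the feature named by:

- the line through $s$;
- the vector $\hat z\in[b]^{\text{line}}$ with $\hat z_s=1$ and $\hat z_{s'}=z_{a(s',\sigma)}$ for $s'\ne s$;
- the other $H-g+1$ entries of $z$, in a fixed order;
- its slot and symbol.

There are at most $k_0$ names. Each row and column takes the features of the items it holds.

Suppose a row of type $v$ and a column share a feature, through sites $s$ and $s'$ respectively. If $s=s'$, the two items coincide. Otherwise $1=\hat z_s=c_{(v,\tau)}$, where $\tau$ is the label of the right vertex that $v$ copies. So the entry is explained whenever $c_{(v,\tau)}\ne1$ and $s_v$ is satisfied. □

**Schemes.** A *scheme* with $k$ features consists of a set $W_e\subseteq[k]$ for each item $e$, and a random set $L$ of *live* types jointly distributed with $c$. A feature of $W_e$ is *private* if the type of $e$ is live and no other item of a live type has that feature. An item is *served* if it has a private feature.

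The *test item* has demand $(s,c_{D(s)})$, where its site $s$, slot and symbol are uniform and independent of $(c,L)$. The *yield* is the probability that the test item is served. Section 4 proves the following two statements.

PROPOSITION 1. *For all $p,\epsilon$ there is $\epsilon_1>0$ such that the following holds for all fixed $b,g,t$ and alphabets, and large $n$. If a labeling of the matrix with $k\le ntb^HRQ$ features has $\mathrm{Cov}(A,X)\ge\epsilon$, then some scheme with $k$ features has yield at least $\epsilon_1$.*

PROPOSITION 2. *For all $\epsilon_1,C,b$ there are $g\ge Cb$, $\ell$ and $\zeta>0$ such that the following holds for all fixed alphabets and large $t$. Suppose at most a $t^{-1/4}$ fraction of the sites are dummy. If a scheme with at most $Ck_0$ features has yield at least $\epsilon_1$, then some $\ell$-listing pairs more than $\zeta nt$ sites.*

The order of the quantifiers matters: $\epsilon_1$ does not depend on $g$, and $\ell,\zeta$ do not depend on the alphabets.

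PROOF OF THEOREM 3. It suffices to obtain errors $O(\epsilon)$. Put $b=r=\lceil1/\epsilon\rceil$ and $C'=C\binom r2$. Take $\epsilon_1$ from Proposition 1, and take $g,\ell,\zeta$ from Proposition 2 applied with $C'$. Apply Theorem 1 with $\eta=\min(\epsilon/100,\zeta/(8g\ell^2))$, and then take $t$ large.

If the formula is satisfiable, then with probability $0.99$ at most $\epsilon nt$ points have violated edges. Lemmas 3 and 4 give a labeling with error $O(\epsilon)$. Otherwise, Lemma 3 and the two propositions show that $C'k_0$ features cannot reach covariance $\epsilon$.

The matrix is exponentially large, so we sample $N_0=\mathrm{poly}(n)$ rows and then $N_0$ columns. This preserves the density and the error of the good labeling, up to $o(1)$. We claim that with high probability each step raises the maximum of $\mathbb E[(A-p)X]$, over labelings with $C'k_0$ features, by at most $3\epsilon$.

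Consider the row step; the column step is symmetric. Take an optimal labeling after sampling, and draw $O(C'k_0/\epsilon^2)$ labeled columns. For each row, they estimate the payoffs of all possible labels with expected maximum error at most $\epsilon$. So for some draw, the rule "give each row its best label against these columns" loses at most $2\epsilon$. There are $2^{\mathrm{poly}(n)}$ such rules, and each is defined on all rows. For large enough $N_0$, Hoeffding's inequality shows that the sample average is within $\epsilon$ of the true average for every rule, column and column label. This proves the claim, and with it the theorem for matrices.

For the graph, take $r$ independent sets of size $N_0$, and place a copy of the sampled matrix between every two of them. Set $k=\binom r2k_0$. A good labeling uses separate features for each copy. Conversely, a labeling with $Ck$ features restricts to one with $C'k_0$ features on each copy. At most a $1/r$ fraction of the pairs lie inside the sets. Enlarging $N_0$ ensures $k\le N^\epsilon$. □

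## 4. SOUNDNESS

### 4.1 From labelings to schemes

We prove Proposition 1. Here $o(1)$ refers to $n\to\infty$, and $k=O(nQ^2)$. We choose $\delta$ small in terms of $p,\epsilon$ only, then $\rho$ much smaller, and then a large constant $K$. Constants hidden in $O(\sqrt\delta)$ and $O(\sqrt\rho)$ depend only on $p$. Write $Z=1-X$.

**Step 1: planting one item.** Let $\kappa$ count the common items of a row and a column. Define $P_j$ by drawing a row, of type $v$, and a column, and then setting $y_{v,i}=x_{d_v,i}$ in $j$ random slots. Since $1[\kappa=0]=\sum_j(-1)^j\binom\kappa j$,
$$\mathrm{Cov}(A,X)=\sum_j(-1)^j\binom RjQ^{-j}(\mathbb E_jZ-\mathbb E_0Z).$$
Now $\sum_jj(R/Q)^j/j!\le2\ln2$, and the terms with $j>R/2$ are negligible. So $|\mathbb E_{j+1}Z-\mathbb E_jZ|\ge\epsilon/2$ for some $j\le R/2$.

Freeze $j$ random slots as follows. Choose a random symbol for every demand in each of these slots, and restrict to the rows and columns that use these symbols. Averaging over this choice recovers $P_j$ and $P_{j+1}$. We may therefore pass to a matrix of the same form, with at least half of the slots, in which
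$$|\mathbb E_1Z-\mathbb E_0Z|\ge\epsilon/2.$$
We still write $R$ for the number of slots. Giving the items of frozen slots empty sets $W_e$ loses a factor of at most 2 in the yield.

The density of $P_1$ with respect to $P_0$ is $\kappa Q/R$, whose second moment is at most $1+Q/R$. So an event of $P_0$-probability at most $5\delta$ has $P_1$-probability $O(\sqrt\delta)$.

**Step 2: cells and live types.** Relative to a measure, call a feature *dense* if its measure exceeds $n^7/Q$. Call it *$\Lambda$-light* if its intersection with $\Lambda$ has measure at most $n/Q$.

The *fingerprint* of a label is found by greedily selecting features of the label that each cover more than $n/Q$ new measure. It has at most $Q/n$ features. If $\Lambda$ is the set left uncovered, all features of the label are $\Lambda$-light. Also, $\Lambda$ contains every point whose label is disjoint from the given one.

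Apply Lemma 1 to the rows of each type, with $1/n$ in place of $\rho$ and the single pair $(n/Q,Q^2/n^4)$. Each cell fixes $O(n^6)$ coordinates. By (i):

(∗) *If $\Lambda$ has measure at least $\delta$ in a cell, at most $2Q^2/n^4$ features are both dense and $\Lambda$-light.*

For each type $v$, independently choose a cell with probability proportional to its size, counting the leftover set as one more option. Let $\mu_v$ be the uniform measure on the chosen set.

Divide the columns according to their context and their $n$ fingerprints relative to the $\mu_v$. This gives $\exp(O(Q\ln n))$ parts. Apply Lemma 1 with the pairs $(n/Q,Q^2/n^4)$ and $(0,KQ)$. Column cells also satisfy (∗), and for large $K$ each fixes at most $\rho nR$ coordinates.

For a row $x\sim\mu_v$, let $w^*(x)$ be the set of its features that are not $\mu_v$-dense. Replace it by $\emptyset$ if its size exceeds $n^{10}Q$, which has probability $o(1)$. Given $x$, draw independent samples $\beta_1,\beta_2,\dots$. Each equals any given member of $w^*(x)$ with probability $1/(n^{10}Q)$, and is blank otherwise.

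The quantities $I(\beta_{j+1};\beta_{j+2}\mid\beta_1,\dots,\beta_j)$ telescope to at most $\ln(k+1)$. Take $j\le\sqrt Q$ minimizing them, and put $\alpha_v=(\beta_1,\dots,\beta_j)$. Pinsker's inequality gives
$$\mathbb E\sum_{B,B'}\big|\mathrm{Cov}(1[B\in w^*],1[B'\in w^*]\mid\alpha_v)\big|\le n^{20}Q^{7/4}\sqrt{2\ln(k+1)}\le Q^{9/5}.\tag{3}$$

Draw all the $\alpha_v$ first, and then draw the row from $\mu_v(\cdot\mid\alpha_v)$. This changes neither $P_0$ nor $P_1$. For a column $y$, put $v$ in $L(y)$ if $\mu_v$ comes from a genuine cell and $Z(\cdot,y)=1$ has probability at least $\delta$ under both $\mu_v$ and $\mu_v(\cdot\mid\alpha_v)$.

**Step 3: the planted item is detected by a heavy feature.** Define $\Phi=Z$ if $v\in L(y)$, the column lies in a cell $\nu$, and $\nu(Z(x,\cdot))\ge\delta$. Otherwise put $\Phi=0$. Then $P_0(\Phi\ne Z)\le5\delta$.

Within a column cell, call an item $e$ of an active demand *regular* if its coordinate is free and $Q\nu(e)\ge1-\sqrt\rho$. By Lemma 1(ii), the other active items make up at most a $2\sqrt\rho$ fraction, both by number and by $\nu$-mass. Write $\nu_e=\nu(\cdot\mid e)$.

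Let $\mathbb E^*$ average over the choices of Step 2, a row $x$, a uniform slot $i$, and the cell $\nu$ of an independent column. Here $e$ denotes the item $(d_v,i,x_{d_v,i})$. The integrand is set to zero unless both cells are genuine, $\nu(Z(x,\cdot))\ge\delta$, and $e$ is regular for $\nu$ and free for $\mu_v$.

Planting reweights a cell by $Q\nu(e)$ and replaces $\nu$ by $\nu_e$. Hence
$$\mathbb E_0\Phi=\mathbb E^*\nu(\Phi)\pm\delta,\qquad\mathbb E_1\Phi=\mathbb E^*\nu_e(\Phi)\pm\delta.$$

Fix the cells, and a row $x$ with $\nu(Z(x,\cdot))\ge\delta$. By (i) for the pair $(0,KQ)$, at most $2KQ$ features of $x$ have positive $\nu$-measure. Call this set $w$. Let $\Lambda$ be the set left uncovered by the fingerprint of $x$ relative to $\nu$.

For a regular item $e$ of demand $d_v$, let $\mathcal H(e)$ contain the $\Lambda$-light features with $\nu_e(B\cap\Lambda)>1/n$. By (2), each feature lies in at most $4n^2$ of these sets. Define
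$$\psi(e)=\nu_e\big(y\in\Lambda,\ v\in L(y),\ \omega(y)\cap w\subseteq\mathcal H(e)\big).$$
We have $\psi(e)=\nu_e(\Phi)$ unless $\mathcal H(e)$ meets $w$. That happens for $O(n^2Q)$ items.

Only $O(Q)$ regular items have $|\nu_e(\Phi)-\nu(\Phi)|>\delta$. To see this, take the items deviating in one direction. Let $M$ count those held by a column, and let $\bar M$ be its mean. By Cauchy–Schwarz and Lemma 1(ii),
$$\delta^2\bar M^2\le\mathrm{Var}\,M\le\bar M+O(\sqrt\rho)\bar M^2,$$
so $\bar M\le2/\delta^2$. Altogether, $|\psi(e)-\nu(\Phi)|\le\delta$ for all but $O(n^2Q)$ regular items.

We next show that $x$ holds few of the exceptions. Apply Lemma 2 with one measure for each regular $e$. That measure restricts $\nu_e$ to $\{y\in\Lambda,\ v\in L(y)\}$ and keeps only the $\Lambda$-light features of $y$ outside $\mathcal H(e)$. Every feature then has mass at most $1/n$.

Describe $x$ by the sketch of $w$, the fingerprint, $\alpha_v$, and $\nu(\Phi)$ rounded to a multiple of $\delta$. The description determines the set $\mathcal E$ of items whose estimate of $\psi(e)$ differs from the rounded value by more than $3\delta$. This set has size $O(n^2Q)$, and outside it $|\psi(e)-\nu(\Phi)|\le5\delta$. There are at most $Q^{7\gamma KQ}$ descriptions.

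For any fixed set $\mathcal E$ of $o(Q^2)$ items, Lemma 1(ii) gives
$$\mu_v(x\text{ holds at least }\delta R\text{ free items of }\mathcal E)\le\Big(\frac{6|\mathcal E|}{\delta RQ}\Big)^{\delta R}.\tag{4}$$
For our sets this is at most $Q^{-\delta R/2}$. With $\gamma$ small, a union bound over descriptions gives $\mathbb E^*|\psi(e)-\nu(\Phi)|\le6\delta+o(1)$. Since $\psi(e)\ge\nu_e(\Phi)$, we conclude that
$$\mathbb E^*\nu_e\big(v\in L(y),\ \omega(x)\cap\omega(y)\cap\mathcal H(e)\ne\emptyset\big)\ge\mathbb E^*[\psi(e)-\nu_e(\Phi)]\ge\epsilon/2-O(\sqrt\delta).\tag{5}$$

**Step 4: that feature is tied to the item.** By (∗), at most $2Q^2/n^4$ features are $\Lambda$-light and $\nu$-dense. All columns of the cell have the same fingerprint relative to $\mu_v$. So, by (∗) again, the $\mu_v$-dense features of its columns with $v\in L(y)$ lie in one set of size at most $2Q^2/n^4$.

These two sets meet $\mathcal H(e)$ for at most $16Q^2/n^2$ items. This set of items depends on $x$ only through its fingerprint, which has $\exp(o(Q))$ values. By (4), excluding the two sets of features from (5) costs $\delta+o(1)$.

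Each remaining feature lies in $\mathcal H'(e)=\{B:\nu(B)\le n^7/Q,\ \nu_e(B)>1/n\}$, which does not depend on $x$. By (2), $\sum_e|\mathcal H'(e)|\le4n^8k$.

Say that $B$ is *tied* to an item $e$ of type $v$ if $e$ is free for $\mu_v$, $B$ is not $\mu_v$-dense, and $\mu_v(B\cap e)\ge n^{-10}/Q$. The remaining untied features contribute at most $4n^8k\cdot n^{-10}/(RQ)=o(1)$ to (5). So with $P_1$-probability at least $\epsilon/3$, we have $v\in L(y)$ and $\omega(y)\cap w^*(x)$ contains a feature tied to the planted item.

By (2), a feature is tied to at most $2n^{17}$ items of each type, and thus to at most $2n^{18}$ in all.

**Step 5: making features private.** For each item $e$, of type $v$, independently draw a row $x^e\sim\mu_v(\cdot\mid\alpha_v,e)$. Let $W_e$ contain the features of $w^*(x^e)$ tied to $e$. If $\mu_v(e\mid\alpha_v)<1/(2Q)$, put $W_e=\emptyset$ instead.

For a genuine cell, the entropy of $\mu_v(\cdot\mid\alpha_v)$ is on average within $o(R)$ of its maximum. So the planted symbol is $o(1)$-close to uniform on average. By Step 4, a uniform column holds in expectation at least $\epsilon nR/4$ items $e$ that have a live type and satisfy $W_e\cap\omega(y)\ne\emptyset$. For each of them, let $B_e$ be the least feature of this intersection.

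A *conflict* is a pair $e\ne e'$ with $B_e\in W_{e'}$ and the type $u$ of $e'$ live. Fix $u$, and let $x\sim\mu_u(\cdot\mid\alpha_u)$ be a fresh row. Let $\tau_B(x)$ count the items of $x$ tied to $B$. Since the sets $W_e$ are drawn independently, the expected number of conflicts with type $u$ is at most
$$2Q\,\mathbb E\Big[1[u\in L(y)]\sum_e1[B_e\in w^*(x)]\,\tau_{B_e}(x)\Big].$$

Use $\tau\le1+\binom\tau2$. There are at most $2n^{18}k$ tied pairs $(e,B)$, and $y$ holds a given item with probability at most $1/Q$. Also $\mathbb E\binom{\tau_B}2\le4n^{34}/Q^2$. So the binomial term contributes $O(n^{53})=o(Q)$.

For the main term, put $M(x)=\sum_e1[B_e\in w^*(x)]$. It vanishes whenever $Z(x,y)=1$. If $u$ is live, then
$$\delta(\mathbb E_xM)^2\le\mathrm{Var}_xM\le\mathbb E_xM+\Delta,$$
where $\Delta$ is the sum of the absolute covariances between distinct terms of $M$. A column holds two given items with probability at most $Q^{-2}$. So (3) gives $\mathbb E\Delta\le(2n^{18})^2Q^{-1/5}=o(1)$. As $\mathbb E_xM\le1/\delta+\sqrt{\Delta/\delta}$, the expected number of conflicts over all types is at most $3nQ/\delta$.

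Keep each $W_e$ independently with probability $\varphi=\epsilon\delta R/(24Q)$, and empty it otherwise. The expected number of served items held by the column is at least
$$\varphi\epsilon nR/4-3\varphi^2nQ/\delta=\epsilon_0nR,\qquad\epsilon_0=\varphi\epsilon/8.$$
Fix all choices other than the column so that this bound holds.

Given $c$, the $n$ blocks $(s_v,y_{v,1},\dots,y_{v,R})$ are independent, while $L$ has entropy at most $n\ln2$. So an average block has mutual information at most $\ln2$ with $L$, given $c$. Resampling that block independently produces the test item. By (1) with $q=\exp(2/\epsilon_0)$, the yield is at least $\exp(-2/\epsilon_0)$. This is bounded below in terms of $p$ and $\epsilon$ only. □

### 4.2 From schemes to listings

We prove Proposition 2. Now $o(1)$ refers to $t\to\infty$, uniformly in $n$ and in the scheme. Random sites are real, and random atoms are chosen in proportion to their degree. Since few sites are dummy, a random atom has degree at least $t$ with probability $1-o(1)$.

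LEMMA 5. *There is a random set $\Pi$, containing each atom with probability $o(1)$, with the following property. Let $Y$ be any variable such that $(c,Y)$ is independent of $\Pi$. Conditioned on $(Y,\Pi,c_\Pi)$, both of these quantities have expectation $o(1)$:*

*(a) for a random site $s$, the divergence of the law of $c_{D(s)}$ from the product of its marginals;*

*(b) for a random atom $a$ and independent sites $s,s'$ reading it, $I(c_{D(s)};c_{D(s')}\mid c_a)$.*

PROOF. Let $r\to\infty$ slowly. Let $\Pi_1,\dots,\Pi_r$ independently contain each atom with probability $r^{-2}$. Put $\Pi=\Pi_1\cup\dots\cup\Pi_j$, with $j$ uniform in $\{0,\dots,r-1\}$.

Consider an atom $a'$ and a set $F$ of at most $2H$ atoms, drawn jointly. Suppose that two copies of $F$, independent given $a'$, are disjoint with probability $1-o(1)$. Then so are $r^{5H}$ copies. Disjoint copies lie in $\Pi_{j+1}$ independently, each with probability at least $r^{-4H}$. Use extra coins to make these success probabilities equal, and select a uniform successful copy. This couples $F$ with $\Pi_{j+1}$ so that $F\subseteq\Pi_{j+1}$ with probability $1-o(1)$. Conditioning on the random sets throughout, the chain rule over $j$ gives
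$$I(c_{a'};c_F\mid Y,c_\Pi)\le I(c_{a'};c_{\Pi_{j+1}}\mid Y,c_\Pi)+o(1)\le\frac{\ln b}r+o(1).$$

For (a), take $a'$ uniform in $D(s)$ and $F=D(s)\setminus\{a'\}$. For (b), take $a'$ uniform in $D(s)\setminus\{a\}$ and $F=(D(s)\cup D(s'))\setminus\{a'\}$.

A random site reading an atom of degree at least $t$ reads any other given atom with probability at most $\Gamma/t$. This gives the required disjointness in both cases. It also gives $D(s)\cap D(s')=\{a\}$ with probability $1-o(1)$. The chain rule bounds each of (a) and (b) by $H$ times the displayed quantity, plus $o(1)$. □

We choose constants in the order $K,q,g,\theta$, none depending on the alphabets. Empty the sets $W_e$ at dummy sites. If a feature occurs twice within a type, remove it from that type, which loses no served item. With the test site real, the yield is at least $\epsilon_1/2$. Let $U$ be the number of items at real sites, so that $k\le2CbU/g$.

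For any variable $Y'$ we have
$$\mathbb E_sI(c_{D(s)};Y')\le\frac{3g}nI(c;Y'),\qquad H\,\mathbb E_aI(c_a;Y')\le\frac{3g}nI(c;Y').\tag{6}$$
Indeed, order the atoms. By independence, $I(c_D;Y')\le\sum_{a\in D}I(c_a;Y'\mid c_{<a})$ for every set $D$. Over all atoms these terms sum to $I(c;Y')$, and each atom is read by at most a $3g/n$ fraction of the real sites.

**Step 1: groups.** Let $S_0$ contain each type independently with probability $1/g$. Put $Y=(S_0,L\cap S_0,\Pi,c_\Pi)$, so that $I(c;Y)\le n/g$. Let $p_e$ be the probability, given $Y$, that the test item is $e$. Write $v(e)$ for the type of $e$.

A feature *survives* if no type in $L\cap S_0$ has it. Let $m_e$ count the surviving features of $W_e$. A feature with $j$ live types survives with probability $(1-1/g)^j$, and $j(1-1/g)^j\le g$. Therefore
$$\mathbb E\sum_em_e\Pr[v(e)\in L\mid Y]\le gk\le2CbU.$$

Call $e$ *good* if $p_e\le K/U$, $\Pr[v(e)\in L\mid Y]\ge1/K$, and $m_e\le K^3$. For the test item:

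- The first condition fails with probability at most $4/\ln K$. This is because $\ln(Up_e)$ has mean at most 3 by (6), and its negative part has mean at most 1.
- The second fails while the type is live with probability at most $1/K$.
- The third alone fails with probability at most $2Cb/K$, by the last display.

A private feature survives unless the item's own type is in $S_0$. So for large $K$ and $g$, the test item is good and has a surviving private feature with probability at least $\epsilon_1/4$.

Given $Y$, assign each good item with $m_e>0$ the surviving feature most likely to be private when that item is tested. Split the items assigned to each feature into *groups* of size $q$, discarding the remainders. The discarded items have probability at most $qkK/U\le2CbKq/g$. The types within a group are distinct.

Put $\epsilon_2=\epsilon_1/(8K^3)$. For large $g$, with probability at least $\epsilon_2$ the test item lies in a group and has the only live type of that group. We fix $q$ so that $(\epsilon_2/2)\ln q>K+8$.

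**Step 2: the listing.** Given $Y$, let $p^a_e$ be the law of the test item conditioned on its site reading $a$. Let type $u$ list $a$ if $a$ has degree at least $t$ and the groups containing type $u$ have total $p^a$-mass at least $\theta$. Each atom is listed by at most $q/\theta$ types.

Fix $u$. Let $\phi(s)\in[0,1]$ be the probability, given $Y$ and the test site $s$, that the test item's group contains type $u$. Since $p_e\le K/U$ on groups, $\sum_s\phi(s)\le qKt$. Put $\ell=\lceil2qK/\theta\rceil$. If $u$ listed $\ell$ atoms, then $\sum_s\phi(s)\ge\ell\theta t-\ell^2\Gamma>qKt$ for large $t$. So we have an $\ell$-listing.

Put $\zeta=\epsilon_2/(4qK)$, and suppose for contradiction that every $\ell$-listing pairs at most $\zeta nt$ sites. Discard the groups containing an item at a paired site. This costs probability at most $2qK\zeta=\epsilon_2/2$.

For a remaining item $e$ at site $s$, let $T(e)$ contain the types of its group that list no atom of $D(s)$. Since $s$ is unpaired, $v(e)\in T(e)$. Let $E_e$ be the event $L\cap T(e)=\{v(e)\}$. With probability at least $\epsilon_2/2$, the test item $e$ remains and $E_e$ holds.

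For distinct $e,e'$ in a group, either $v(e')\in T(e)$ or $v(e)\in T(e')$, since their sites are unpaired. So the events $E_e$ of a group are disjoint, and
$$\sum_ep_e\Pr[E_e\mid Y]\le K/q.$$

**Step 3: the information bound.** Let $S$ be a fresh set containing each type with probability $1/g$. Put $\chi_e=g^{|T(e)|}1[T(e)\subseteq S]$ for remaining items, so that $\mathbb E_S\chi_e=1$. Put $\chi_e=0$ for the others.

When $\chi_e\ne0$, the set $L\cap S$ determines $E_e$. Apply (1) to the laws of $L\cap S$ given $(Y,S,c_{D(s)})$ and given $(Y,S)$. Multiplying by $\chi_e$, averaging over the test item and using Bayes' rule gives
$$\frac{\epsilon_2}2\ln q\le K+\mathcal I,\qquad\mathcal I=\mathbb E\Big[\chi_e\ln\frac{\Pr[c_{D(s)}\mid Y,S,L\cap S]}{\Pr[c_{D(s)}\mid Y]}\Big].$$
It remains to prove $\mathcal I\le7+o(1)$.

Let $\lambda_a=\ln(\Pr[c_a\mid Y,S,L\cap S]/\Pr[c_a\mid Y])$. Its second moment is bounded in terms of $b$. By Lemma 5(a), applied to both the numerator and the denominator, the logarithm in $\mathcal I$ is within $o(1)$ of $\sum_{a\in D(s)}\lambda_a$ in $L^1$. As $\chi_e\le g^q$, we get
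$$\mathcal I=H\,\mathbb E[\bar\chi_a\lambda_a]+o(1),$$
where $a$ is a random atom and $\bar\chi_a$ averages $\chi_e$ over the items with demand $(s,c_{D(s)})$ and $a\in D(s)$.

By Lemma 5(b), $\bar\chi_a$ has expected variance $o(1)$ given $(Y,S,c_a)$. So we may replace it by its conditional mean, which gives
$$\mathcal I=H\,\mathbb E\sum_{z\in[b]}u_z\iota^S_z+o(1).$$
Here $u_z=\sum p^a_e\chi_e$, summed over the items whose demand gives $a$ the value $z$. The term $\iota^S_z$ is the divergence of the law of $L\cap S$ given $(Y,c_a=z)$ from its law given $Y$. With $r_z=\Pr[c_a=z\mid Y]$, we have $0\le\iota^S_z\le\iota^V_z\le\ln(1/r_z)$.

Atoms of degree below $t$ contribute $o(1)$. For any other atom $a$ and any type $u$, the items with $u\in T(e)$ have $p^a$-mass at most $\theta$. Indeed, if $u$ lists $a$ this mass is zero, and otherwise the definition of the listing bounds it.

The weights $\chi_e,\chi_{e'}$ are independent when $T(e)$ and $T(e')$ are disjoint. Otherwise their covariance is at most $g^q$. So, over the choice of $S$, the sum $u_z$ has mean at most $r_z$ and variance at most $g^qq\theta r_z$. Consequently
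$$\mathbb E_S[u_z\iota_z^S]\le r_z\,\mathbb E_S\iota^S_z+\sqrt{g^qq\theta}\,\sqrt{r_z}\,\iota^V_z.$$

The first terms contribute $H\,\mathbb E_aI(c_a;L\cap S\mid Y,S)$. This is at most 6 by (6), since $I(c;Y,S,L\cap S)\le2n/g$.

For the second terms, suppose first that every $r_z\ge1/(2b)$. Then $\sum_z\sqrt{r_z}\,\iota^V_z\le\sqrt{2b}\sum_zr_z\iota^V_z$. Otherwise the sum is at most $b$, and by Pinsker's inequality this case has probability at most $2b^2I(c_a;Y)$. So the sum has expectation at most $2b^3I(c_a;Y,L)$.

Since $I(c;Y,L)\le n$, inequality (6) bounds the contribution of the second terms by $6b^3g\sqrt{g^qq\theta}$. Choose $\theta$ to make this at most 1. Then $\mathcal I\le7+o(1)$, contradicting the choice of $q$. □

## 5. RELATED WORK

**Overlapping clustering.** Bonchi, Gionis and Ukkonen [5] introduced the objective and proved that exact optimization is NP-hard. Tsourakakis [23] gave its probabilistic interpretation and the reweighted version. Without overlaps, maximizing agreements on complete graphs has approximation schemes, for both an unrestricted and a fixed number of clusters [4, 11].

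**Clique covers and Boolean rank.** The closest lower bounds concern exact covers. Edge clique cover is hard to approximate within a polynomial factor [16], and nearly tight bounds are known for biclique cover [6]. Hardness of exact covering excludes every multiplicative guarantee on the *number of errors*; see the surveys [18, 21]. It leaves open whether one can explain 99% of the pairs. We know of no earlier NP-hardness result excluding even an approximation scheme for Objective 1. On the algorithmic side, approximation schemes for the error exist at fixed rank [10], and quasi-polynomial algorithms exist for sparse labels [8].

**Borrowed techniques.** The sharing pattern of Lemma 4 is that of the coded caching scheme of Maddah-Ali and Niesen [17]. It is related to decompositions of dense graphs into induced matchings [2]. Fingerprints follow the disjointness protocol of Babai, Frankl and Simon [3]. Lemma 1(ii) is a density-restoring partition [13].

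The random thinning in Lemma 2 and Section 4.2 adapts the argument of Katz and Trevisan for locally decodable codes [14]. The estimator in Lemma 2 is of the kind used in lossy population recovery [19]. Inequality (3) and Lemma 5 use the pinning method [20, 22]. The final sampling step follows [1, 12].

## 6. CONCLUSION

**Summary.** When the number of features is part of the input and NP ⊄ BPP, constant labelings give the best possible worst-case approximation ratio for both objectives of [23]. Neither a nearly perfect optimum nor a constant factor more features changes this.

**Open Problems.** Does the threshold persist for graphs with a perfect score, or under the random noise of the generative model? Can the reduction be made deterministic? How far can the constant $C$ grow with the graph? Some limit exists, since $N\lceil1/\epsilon\rceil$ features explain a $1-\epsilon$ fraction of the pairs of any graph. To see this, split the vertices into $\lceil1/\epsilon\rceil$ nearly equal sets, and use one feature for each vertex together with its neighbors in each set.
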